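\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\def\cost{\texttt{cost}}

\title{Online Line Aggregation with Deadlines:\\
A Short Proof of the Optimal Randomized Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online line aggregation with deadlines, requests appear on a half-line, and an algorithm may pay $y$ at any moment to serve those within distance $y$ of the origin.
Lu recently showed that the best randomized competitive ratio against an oblivious adversary is exactly $e$.
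We give a shorter, self-contained proof.
The main change is in the lower bound, where an extremal choice replaces the random multi-phase construction.
We take an input prefix on which the algorithm has nearly exhausted its competitive guarantee, and append one batch of $n$ requests.
A telescoping sum then shows that every $c$-competitive algorithm satisfies $e\ln n\le 1+c(2+\ln n)$.
The upper bound follows from one count and one integral.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Serving several requests together is often cheaper than serving them one by one.
When requests have deadlines, an online algorithm is repeatedly forced to act, and each time it must choose how much non-urgent work to include.
Including too little forces another service soon, while including too much pays for work that a later service would have done for free.

In \emph{line aggregation with deadlines} (LAD), this choice is a single number.
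Requests lie on a half-line, each with a time window in which it must be served.
A service reaches from the origin to a point of the algorithm's choice and costs its length.

The same problem on rooted trees is known as multi-level aggregation with deadlines.
Bienkowski et al.~\cite{bienkowski2016} gave a competitive algorithm for every fixed depth, and Buchbinder et al.~\cite{buchbinder2017} made the ratio linear in the depth.
On the line, the best deterministic ratio is $4$~\cite{bienkowski2016}.
Lu~\cite{lu2026} settled the randomized case by proving that the best ratio against an oblivious adversary is $e$.
That theorem is our subject; we do not revisit the learning-augmented and offline results of the same paper.

The constants $4$ and $e$ come from \emph{online bidding}, in which a player pays for successive bids until one reaches a hidden target.
The $e$-competitive strategy of bidding randomly shifted powers of $e$ is folklore.
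Chrobak et al.~\cite{chrobak2008} proved it optimal by linear programming duality.
Angelopoulos and Simon~\cite{angelopoulos2025} gave a more direct proof, adapting an argument of Gal for linear search.
Bienkowski et al.~\cite{bienkowski2016} connected the two problems: a single batch of requests simulates bidding, provided that the adversary may cancel the outstanding requests at a time of its choice.

The difficulty is that LAD does not allow cancellation.
The usual remedy is to repeat the game many times at ever faster time scales, so that one final offline service clears all leftover requests~\cite{bienkowski2013}.
Lu's lower bound follows this route, with independent random phase lengths and Yao's principle.
It must separate the time scales, condition on earlier phases, compare runs with different phase lengths, and take three nested limits.
The lower bound of $e$ for the variant with delay costs, due to Lu, Ren, Liu, and Tang~\cite{lurenliutang2026}, also uses many random phases.

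\begin{table}[t]
\centering
\caption{Ingredients of the two lower-bound proofs.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Lu~\cite{lu2026} & This paper\\
\midrule
Input & Random phases at shrinking time scales & Near-extremal prefix and one batch\\
Offline cost & Separation estimate and tail sum & Add one service\\
Online cost & Conditioning, comparing runs, partition & Telescope along one run\\
Conclusion & Yao's principle and three limits & Let $n\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we dispense with the repetition.
For a $c$-competitive algorithm, consider its expected spending so far minus $c$ times the optimal cost of the requests already due.
On a bounded segment, this quantity is bounded above.
Once it is near its supremum, the algorithm has almost no savings left, and must handle the next batch as if cancellation were possible.
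Table~\ref{tab:comparison} lists the steps that this observation removes.
The hard instance we obtain is not explicit.
It depends on the algorithm but not on its random bits, which is what an oblivious adversary is allowed.

Our contribution is this use of a near-extremal prefix (Lemma~\ref{lem:prefix}).
Deriving a potential function from the assumption of competitiveness is an old idea; see, for example, Ben-David et al.~\cite{bendavid1994}.
The accompanying inequality (Lemma~\ref{lem:staircase}) is a telescoping form of the bidding calculations in~\cite{chrobak2008,angelopoulos2025,lu2026}.
For the upper bound, we keep Lu's algorithm and key observation and only condense the accounting.
No result from these papers is assumed.

Section~\ref{sec:preliminaries} fixes the notation.
Section~\ref{sec:randomized} proves the upper bound and then the lower bound, and Section~\ref{sec:conclusion} concludes.

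\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Line Aggregation with Deadlines}
We use the model of~\cite{lu2026}.
A \emph{request} $(\tau,x,d)$ has a location $x>0$ and a \emph{window} $[\tau,d]$, which runs from its release time $\tau\ge0$ to its deadline $d\ge\tau$.
An \emph{instance} is a finite collection of requests.
A \emph{service} $(t,y)$ takes place at time $t$ and location $y$, and costs $y$.
It \emph{covers} the request $(\tau,x,d)$ if $t\in[\tau,d]$ and $x\le y$.
A released request is \emph{pending} as long as no service has covered it.

A set $X$ of services is a \emph{feasible solution} if it covers all requests, and $\cost(X)$ denotes its total cost.
We write $\OPT(I)$ for the least cost of a feasible solution for the instance $I$.

\subsection{Performance Guarantees}
An online algorithm must always produce a feasible solution.
Its services up to time $t$ depend only on its random bits and on the requests released up to time $t$.
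Requests released at time $t$ are visible, together with their deadlines, before it acts at time $t$.
Let $\cost(\cA,I)$ be the cost of algorithm $\cA$ on $I$.
We say that $\cA$ is \emph{$c$-competitive against an oblivious adversary} if
\[
\E[\cost(\cA,I)]\le c\cdot\OPT(I)
\]
for each fixed instance $I$.
All expectations in this paper are over the random bits of the algorithm.

\section{Randomized Algorithms for LAD}
\label{sec:randomized}
The two theorems of this section are Theorems~3.1 and~3.3 of~\cite{lu2026}.
Together they show that the optimal randomized ratio is $e$.

\subsection{An Upper Bound by Counting}
Algorithm~\ref{alg:grid} waits for a deadline and then rounds the required location up to a random geometric grid.
Each of its services covers all pending requests due at that moment, so its output is feasible.

\begin{algorithm}[h]
\caption{The shifted-grid algorithm of Lu~\cite{lu2026}}
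\label{alg:grid}
\begin{algorithmic}[1]
\State Draw a uniform $U\in[0,1)$, and call the numbers $e^{i+U}$, $i\in\mathbb Z$, \emph{levels}.
\For{each time $t$ at which some pending request is due}
\State Call a farthest pending request with deadline $t$ the \emph{trigger}.
\State Serve at the smallest level that is at least the location of the trigger.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Against an oblivious adversary, Algorithm~\ref{alg:grid} has competitive ratio at most $e$.
\end{theorem}

\begin{proof}
Call the algorithm $\cA$, and let $X$ be an optimal solution for an instance $I$.
Let $N(z)$ count the services of $X$ at locations greater than $z$, so that $\int_0^\infty N(z)\,dz=\OPT(I)$.

Fix $U$ and a level $b$.
Suppose that $\cA$ serves at $b$ at two times $t<t'$.
The second trigger lies in $[0,b]$ and was not covered at time $t$.
It was therefore released after $t$, which is the deadline of the first trigger.
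Thus the triggers of the services at $b$ have pairwise disjoint windows.
They all lie beyond $b/e$, so $X$ has a separate service beyond $b/e$ for each of them.
Hence $\cA$ serves at $b$ at most $N(b/e)$ times.

Summing over the levels and substituting $z=e^{i+u-1}$ gives
\[
\E[\cost(\cA,I)]
\le\sum_{i\in\mathbb Z}\int_0^1 e^{i+u}N(e^{i+u-1})\,du
=e\int_0^\infty N(z)\,dz
=e\cdot\OPT(I).\qedhere
\]
\end{proof}

\subsection{A Matching Lower Bound from One Batch}

\begin{theorem}
\label{thm:lower}
If a randomized online algorithm for LAD is $c$-competitive against an oblivious adversary, then $c\ge e$.
\end{theorem}

Fix an integer $n\ge2$.
Given times $t<t_1<\dots<t_n$, the corresponding \emph{staircase} is the batch of requests
\[
r_k=(t_1,k,t_k),\qquad k=1,\dots,n.
\]
When an algorithm runs on an instance containing this staircase, we write $S_k$ for the total cost of its services during $(t,t_k]$.
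We first show that a well-placed staircase forces every $S_k$ to be small in expectation.

\begin{lemma}
\label{lem:prefix}
For every $c$-competitive algorithm $\cA$, there is an instance containing a staircase on which
\[
\E[S_k]\le ck+1\qquad\text{for all }k=1,\dots,n.
\]
\end{lemma}

\begin{proof}
Call $(I,t)$ a \emph{prefix} if all requests of the instance $I$ lie in $\{1,\dots,n\}$ and are released by time $t\ge0$.
Let $I_t$ consist of the requests of $I$ with deadline at most $t$, and define
\[
\Phi(I,t)=\E\bigl[\text{cost of $\cA$ on $I$ during $[0,t]$}\bigr]-c\cdot\OPT(I_t).
\]
The single service $(t,n)$ covers $I\setminus I_t$, so competitiveness gives
\begin{equation}
\label{eq:bounded}
\Phi(I,t)\le c\cdot\OPT(I)-c\cdot\OPT(I_t)\le cn.
\end{equation}
We may therefore fix a prefix $(I,t)$ at which $\Phi$ is within $1$ of its supremum over all prefixes.

Since $I$ is finite, we can choose $t<t_1<\dots<t_n$ so that no deadline of $I$ lies in $(t,t_n]$.
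Let $J$ be $I$ together with the corresponding staircase.
Each $(J,t_k)$ is a prefix, and $J_{t_k}=I_t\cup\{r_1,\dots,r_k\}$.
The single service $(t_1,k)$ covers $r_1,\dots,r_k$, so $\OPT(J_{t_k})\le\OPT(I_t)+k$.
Moreover, $\cA$ is online, so it acts identically on $I$ and $J$ during $[0,t]$.
It follows that
\[
\E[S_k]-ck\le\Phi(J,t_k)-\Phi(I,t)\le1.\qedhere
\]
\end{proof}

We next show that feasibility alone makes a weighted average of the $S_k$ large.

\begin{lemma}
\label{lem:staircase}
On an instance containing a staircase, every run of every algorithm satisfies
\begin{equation}
\label{eq:average}
\sum_{k=2}^{n}\frac{S_k}{k(k-1)}+\frac{S_n}{n}\ge e\ln n.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_k$ be the largest location of a service during $(t,t_k]$.
Then $y_k\ge k$, because $r_k$ is covered.
We use the inequality $z\ge e\ln z$ for $z>0$, which gives $S_1\ge y_1\ge e\ln y_1$.
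For $1\le k<n$, we also have
\[
\frac{S_{k+1}-S_k}{k}\ge e\ln\frac{y_{k+1}}{y_k}.
\]
Indeed, if $y_{k+1}=y_k$, the right side is zero.
Otherwise a service at $y_{k+1}$ occurs during $(t_k,t_{k+1}]$, and the left side is at least $y_{k+1}/k\ge y_{k+1}/y_k$.
Adding these inequalities yields
\[
S_1+\sum_{k=1}^{n-1}\frac{S_{k+1}-S_k}{k}\ge e\ln y_n\ge e\ln n.
\]
Collecting the coefficient of each $S_k$ gives~\eqref{eq:average}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take expectations in~\eqref{eq:average} on the instance from Lemma~\ref{lem:prefix}.
The coefficients in~\eqref{eq:average} are positive and sum to $1$, so
\[
e\ln n\le 1+c\left(\sum_{k=2}^n\frac1{k-1}+1\right)\le 1+c\,(2+\ln n).
\]
Dividing by $\ln n$ and letting $n\to\infty$ gives $c\ge e$.
\end{proof}

\begin{remark}
Competitiveness was used only in~\eqref{eq:bounded}, to show that $\Phi$ is bounded above.
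The lower bound therefore also holds when the guarantee includes an additive constant, even one that depends on the length $n$ of the segment.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}
We reproved that $e$ is the optimal randomized competitive ratio for LAD.
The upper bound counts services one level at a time.
The lower bound examines a single batch, released when the algorithm has almost no savings left.

The extremal step rests on the fact that all requests not yet due can be served at bounded cost.
The same is true on any fixed finite tree.
It would be interesting to see whether this step helps in proving randomized lower bounds above $e$ for trees.

\end{document}
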